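# How Much Rescaling Can Synthetic Parallel Trends Bounds Survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic parallel trends (Liu, 2025) bounds a treatment effect by placing the treated unit's trends in the convex hull of the control trends, on one chosen outcome scale. I ask what the bounds become if the assumption holds on every scale whose slope varies by at most a factor $\kappa$, with different weights allowed on each scale. The answer turns on a threshold $\kappa^*$, an explicit function of the control distributions. Below $\kappa^*$, the assumption holds on an open set of populations, requires no common weights, and can leave a whole ball of counterfactual distributions. Above $\kappa^*$, under a richness condition, it identifies the counterfactual distribution. The bounds do not close gradually. With $K$ units, $T$ periods, $J$ support points and $T<K\le T+J-3$, they generically jump from an interval to a point at $\kappa^*$ whenever it is finite. For unordered outcomes, invariance to all scales can hold on an open set exactly when a nonsingular bilinear map $\mathbb R^{T-1}\times\mathbb R^{J-1}\to\mathbb R^{K-2}$ exists.

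## 1. Introduction

An assumption about mean trends is also an assumption about the scale of the outcome. Researchers rarely know that scale exactly, and an argument for using log earnings usually applies equally well to a slightly bent logarithm. Parallel trends has no tolerance for such doubt. If it holds on all nearby scales, the treated and control distribution functions must move in parallel.

Synthetic parallel trends (SPT), proposed by Liu (2025), asks only that *some* convex combination of controls reproduce the treated unit's trends. When units outnumber periods, this is typically a system of inequalities, and it yields bounds. A change of scale might then be absorbed by a change of weights. How much rescaling can be absorbed in this way, and what happens to the bounds meanwhile?

I measure a rescaling by the ratio $\kappa$ of its largest to its smallest slope, and trace the sharp identified set as $\kappa$ grows. There are three phases, separated by a number $\kappa^*$ that depends only on the controls.

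1. **Below $\kappa^*$**, invariance imposes no equality restriction, and the treated unit need not be a mixture of the controls (Theorem 3.1(i)). In regular cases, Liu's bounds initially move only at order $(\kappa-1)^2$ (Proposition 3.2).
2. **At $\kappa^*$**, an equality restriction appears. For almost all finitely supported controls, the bounds on the effect nevertheless keep a positive length (Theorem 3.2).
3. **Above $\kappa^*$**, by however little, one weight vector must work on all scales, and the counterfactual distribution is point identified (Theorem 3.1(ii)).

Section 4 locates the threshold. It equals one in low-rank factor models and is finite in heteroskedastic normal models. It can be infinite in logistic location models, where SPT can hold on every increasing scale without any common weights. For unordered outcomes, the number of controls needed for such robustness is the answer to a classical problem in topology.

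### 1.1. Related Literature

The closest result is due to Roth and Sant'Anna (2023), who show that parallel trends is invariant to monotone transformations if and only if distribution functions have parallel trends. Their argument extends to any *fixed* weighted control group. It does not cover weights that vary with the scale, for which I show that the equivalence fails below $\kappa^*$. Athey and Imbens (2006) obtain invariance from a different model. Ryu (2026) assumes that one unknown Box–Cox scale is approximately valid.

Distributional and multiple-outcome synthetic controls use one weight vector across quantiles or outcomes (Gunsilius, 2023; Tian, Lee, and Panchenko, 2023; Sun, Ben-Michael, and Feller, 2025). The last paper characterizes the existence of such a vector by a rank condition involving the treated unit's unobserved outcomes. Here, conditions on the controls alone determine whether scale-specific weights imply common ones. Bai et al. (2026) develop inference for Liu's bounds on a fixed scale.

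I borrow several ideas. Bounded slope ratios and the area ratio in (4) come from almost stochastic dominance (Leshno and Levy, 2002). The tail argument for normal distributions follows Bond and Lang (2019). The step from pointwise to common weights is a vector-valued relative of Harsanyi's (1955) theorem and of algebraic reflexivity (Larson, 1988). Sumi, Miyazaki, and Sakata (2017) and Breiding, Eggleston, and Rosana (2024) connect tensor rank to nonsingular bilinear maps. Lemma B.2 is a local version, with an explicit hypothesis, of Proposition 3.2(3) in the latter paper.

**Outline:** Section 2 sets notation. Section 3 derives the threshold and the path of the bounds. Section 4 evaluates the threshold, and Section 5 concludes. Proofs are in Appendices A and B.

## 2. Setup and Notation

There are $K\ge3$ units and $T=T_0+1\ge3$ periods. Only unit 1 is treated, and only in period $T$. Write $d=T-1$ and $n=K-2$. Let $F_t^k$ be the distribution function of the untreated outcome in unit $k$ and period $t$, with finite mean, and let $\Delta F_t^k=F_t^k-F_{t-1}^k$. Every $F_t^k$ except $F_T^1$ is identified from panel data or repeated cross-sections.

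A *scale* is a transformation $g$ of the outcome, taken up to an additive constant. The reported scale is $\mathrm{id}$. The trends of unit $k$ on scale $g$, and the control contrasts, are
$$
L_kg=\Big(\int g\,d\Delta F_t^k\Big)_{t=2}^T\in\mathbb R^d,\qquad B(g)=[L_3g-L_2g,\ \dots,\ L_Kg-L_2g]\in\mathbb R^{d\times n}.
$$
For Lipschitz $g$ with derivative $\dot g$, integration by parts gives
$$
B(g)=\int \dot g(y)D(y)\,dy,\qquad D(y)=\big[\Delta F_t^2(y)-\Delta F_t^k(y)\big]_{2\le t\le T,\ 3\le k\le K}. \tag{1}
$$
Following Liu, let $A_{\rm pre}(g)$, $a_{\rm post}(g)$ and $b_{\rm pre}(g)$ be the control pre-trends, control post-trends and treated pre-trends. Liu's bounds $\mu_l^+(g)$ and $\mu_u^+(g)$ are the minimum and maximum of $a_{\rm post}(g)'\omega$ over convex weights satisfying $A_{\rm pre}(g)\omega=b_{\rm pre}(g)$.

**Example 1 (Bounded Distortion).** For $1\le\kappa<\infty$, let $\mathcal G_\kappa$ contain the Lipschitz scales with $c\le\dot g\le\kappa c$ for some $c\ge0$. Then $\mathcal G_1$ is the reported scale up to units. For outcomes in $[1,2]$, $\mathcal G_2$ contains both levels and logs.

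**Example 2 (Finite Support).** Suppose the controls are supported on $y_1<\dots<y_J$, and put $q=J-1$. Then $B$ depends on $g$ only through its vector $s\in\mathbb R^q$ of slopes between adjacent points, and $\mathrm{id}$ corresponds to $\mathbf 1$. "Almost all controls" refers to Lebesgue measure on their probability vectors.

**Notation.** A prime denotes transposition, without conjugation. Norms of vectors and arrays are Euclidean, and $W_1(F,G)=\int|F-G|\,dy$. I write $x\lesssim y$ if $x\le Cy$ for a constant $C$.

## 3. Identification

**Assumption 1 (SPT on $\mathcal G$).** *For each $g\in\mathcal G$ there are convex weights $\omega(g)$ with $L_1g=\sum_{k\ge2}\omega_k(g)L_kg$.*

The assumption holds *with slack* $\underline\omega>0$ if all weights can be chosen to be at least $\underline\omega$. On $\mathcal G_\kappa$, the sharp identified set for $F_T^1$ consists of the distributions $F$ such that
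$$
\mu_l^+(g)\le\int g\,d(F-F_{T_0}^1)\le\mu_u^+(g)\quad\text{for all }g\in\mathcal G_\kappa. \tag{2}
$$
Let $\mathcal M(\kappa)$ be the resulting interval for the counterfactual trend on the reported scale. The identified set for the treatment effect is the observed trend minus $\mathcal M(\kappa)$. These sets are nested, and $\mathcal M(1)$ is Liu's interval.

Assumption 1 certainly holds if there are *common weights*, meaning a single convex $\omega$ with
$$
\Delta F_t^1=\sum_{k\ge2}\omega_k\Delta F_t^k,\qquad t=2,\dots,T. \tag{3}
$$

### 3.1. The Threshold

Call a scale *flat* if $\operatorname{rank}B(g)<d$, so that the control trends lie in a hyperplane. Define
$$
\kappa^*=\inf_{u\in\mathbb R^d\setminus\{0\}}\ \sup_{v\in\mathbb R^n}\ \frac{\int[u'D(y)v]_+\,dy}{\int[u'D(y)v]_-\,dy}\in[1,\infty], \tag{4}
$$
with $0/0=1$ and $c/0=\infty$ for $c>0$. Here $u$ combines periods and $v$ contrasts controls. The ratio measures how close the resulting contrast comes to first-order stochastic dominance. Also let
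$$
\sigma(\kappa)=\min\big\{\|B(g)'u\|:\ \|u\|=1,\ 1\le\dot g\le\kappa\big\}.
$$

**Proposition 3.1.** *The minimum is attained, and $\sigma(\kappa)=0$ if and only if $\kappa\ge\kappa^*$. Thus $\kappa^*$ is the least distortion that produces a flat scale.*

Let $\mathcal X=\{B(g):g\text{ Lipschitz}\}$ and $m=\dim\mathcal X$.

**Assumption 2 (Richness).**

(i) *$m\ge2$ and $n\le d+m-3$.*

(ii) *There are no nonzero complex $u,v$ and nonzero $X$ in the complex span of $\mathcal X$ such that $u'X=0$, $Xv=0$, and $u'\tilde Xv=0$ for all $\tilde X\in\mathcal X$.*

(iii) *If $m<dn$, then $B(g)\neq0$ for every Lipschitz $g$ with $\dot g\ge1$.*

Assumption 2 involves only the controls. It holds whenever the entries of $D$ are linearly independent functions, since then $m=dn$. It also holds for almost all controls on $J\ge3$ points if $K\le T+J-3$ (Lemma B.4).

**Theorem 3.1.**

(i) *Let $\kappa<\kappa^*$. If Assumption 1 holds on $\mathcal G_\kappa$ with slack $\underline\omega$, it also holds for every treated unit $\tilde F^1$ with*
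$$
\sum_{t=1}^TW_1(\tilde F_t^1,F_t^1)\le r\equiv\frac{\underline\omega\,\sigma(\kappa)}{2\kappa\sqrt n}.
$$
*In particular, $\mathcal M(\kappa)$ has length at least $2r>0$. Moreover, the set of populations satisfying Assumption 1 has a $W_1$-interior point with the given controls.*

(ii) *Let $\kappa>\kappa^*$ and let Assumption 2 hold. Then Assumption 1 holds on $\mathcal G_\kappa$ if and only if (3) holds. The pre-treatment equations in (3) determine $\omega$ uniquely, so $F_T^1$ is point identified.*

The reason for part (ii) is that at a flat scale the treated unit must lie in the controls' hyperplane. This is a linear equation that does not involve the weights. Past $\kappa^*$ there is a continuum of flat scales, and their equations together force (3).

**Remark 3.1 (Affine Weights).** The same threshold governs Liu's affine model. For $\kappa<\kappa^*$, $B(g)$ is onto for every nonconstant $g\in\mathcal G_\kappa$, so the identified set is $\mathbb R$. For $\kappa>\kappa^*$, part (ii) holds with affine $\omega$, because nonnegativity is used only in Step 3 of Lemma B.3.

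### 3.2. The Path of the Bounds

I first consider small distortions. Suppose $K>T$ and that Liu's maximization at $\mathrm{id}$ has a nondegenerate optimal basis $S$. This means three things:

- The solution $\omega$ is positive exactly on $S$, and $|S|=d$.
- The matrix $N$ that stacks $\mathbf 1'$ above $A_{{\rm pre},S}(\mathrm{id})$ is invertible.
- Dual variables $(\lambda_0,\lambda)$ satisfy $a_{\rm post}\le\lambda_0\mathbf 1+A_{\rm pre}'\lambda$ at $\mathrm{id}$, with equality exactly on $S$.

Define
$$
F^*=F_{T_0}^1+\sum_k\omega_k\Delta F_T^k+\sum_{t=2}^{T_0}\lambda_t\Big(\Delta F_t^1-\sum_k\omega_k\Delta F_t^k\Big),
$$
$$
\rho(h)=a_{{\rm post},S}(h)-A_{{\rm pre},S}(h)'\lambda,\qquad \xi(h)=\begin{bmatrix}0\\ b_{\rm pre}(h)-A_{\rm pre}(h)\omega\end{bmatrix}.
$$
The function $F^*$ combines primal unit weights with dual time weights, in the double-differenced form of Arkhangelsky et al. (2021).

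**Proposition 3.2.** *Suppose in addition that $F^*$ is a distribution function. Let $\epsilon=(\kappa-1)/(\kappa+1)$. As $\kappa\downarrow1$,*
$$
\sup\mathcal M(\kappa)=\mu_u^+(\mathrm{id})-c\,\epsilon^2+O(\epsilon^3),\qquad c=\sup_{|\dot h|\le1}\big\{-\rho(h)'N^{-1}\xi(h)\big\}\ge0 .
$$

The lower endpoint is treated symmetrically.

At the other end of the path, the radius $r$ in Theorem 3.1 tends to zero as $\kappa\uparrow\kappa^*$. One might therefore expect the bounds to close continuously. They do not.

**Theorem 3.2.** *Let $K>T$ and fix $J$ support points. For almost all controls with $\kappa^*<\infty$, the following hold for every treated unit whose $F_T^1$ has an atom at each support point.*

(i) *If Assumption 1 holds with slack on $\mathcal G_{\kappa^*}$, then $\mathcal M(\kappa^*)$ has positive length.*

(ii) *If $K=T+J-2$, statement (i) remains true with $\kappa^*$ replaced by any sufficiently close $\kappa>\kappa^*$.*

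For instance, let $T<K\le T+J-3$ and let the data satisfy (3) with positive weights, so that the model is never refuted. Then the length of $\mathcal M(\kappa)$ is bounded away from zero on $[1,\kappa^*]$ and equals zero on $(\kappa^*,\infty)$. Part (ii) shows that the dimension condition in Assumption 2(i) cannot be relaxed.

## 4. Locating the Threshold

**Proposition 4.1.**

(i) *$\kappa^*=1$ if and only if the reported scale is flat. This is the case if $K\le T$, or if the control means follow a factor model with two-way fixed effects and fewer than $T_0$ further factors.*

(ii) *If the control distributions are normal with distinct variances, then $\kappa^*<\infty$ and Assumption 2 holds. The same is true on a $W_1$-open and dense set of control distributions on $\mathbb R$.*

(iii) *On $J$ support points, $\kappa^*=\infty$ for almost all controls if $K\ge T+J-1$. If $T<K\le T+J-2$, both $\{1<\kappa^*<\infty\}$ and $\{\kappa^*=\infty\}$ have positive measure.*

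The proof of part (ii) uses tails, so it does not say that $\kappa^*$ is small. With other tails, the threshold can be infinite.

**Example 3 (Logistic Locations).** Let untreated outcomes equal $\mu_t^k$ plus a logistic error with density $f$ and scale parameter $\varsigma$. Suppose that, on the reported scale, the treated trends lie in the interior of the convex hull of the control trends. Let $R$ be the range of the $\mu_t^k$.

For a nonconstant, nondecreasing, Lipschitz or bounded $g$, the mean at location $\theta$ has derivative $\int f(y-\theta)\,dg(y)$. Since $|d\log f/dy|\le1/\varsigma$, this derivative varies by at most a factor $e^{R/\varsigma}$ over the relevant locations. Up to a common constant, $g$ therefore multiplies each trend by a number in $[1,e^{R/\varsigma}]$.

For large $\varsigma$ the treated unit stays interior. SPT then holds on all these scales, and $\kappa^*=\infty$. If the $\mu_t^k$ are distinct, the $F_t^k$ are linearly independent, so no common weights exist.

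### 4.1. Invariance to All Scales

Now let all units take values in $J\ge3$ categories. In the *ordered* case $\mathcal G$ contains all nondecreasing scorings, and in the *unordered* case it contains all scorings. Say that invariance is *robustly possible* if the set of populations satisfying Assumption 1 has nonempty interior. Under parallel trends it never is. A bilinear map is *nonsingular* if it vanishes only when one of its arguments does.

**Theorem 4.1.**

(i) *In the ordered case, invariance is robustly possible if and only if $K>T$.*

(ii) *In the unordered case, it is robustly possible if and only if there is a nonsingular bilinear map $\mathbb R^{T-1}\times\mathbb R^{J-1}\to\mathbb R^{K-2}$.*

(iii) *In the unordered case, if there is no such map and $K\le T+J-3$, the conclusions of Theorem 3.1(ii) hold for almost all controls.*

(iv) *In either case, if $K\ge T+J-1$, then for almost all controls Assumption 1 holds for every treated unit close enough to a given mixture of the controls with positive weights.*

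By Hopf (1941), the map in (ii) can exist only if $\binom ni$ is even for all $n-q<i<d$. Liu's simulation has $K=50$ and $T=40$, and $\binom{48}{32}$ is odd. At those dimensions, SPT for every scoring generically forces common weights when there are at least 18 categories. It generically does not when there are at most 11. The proofs also apply to all linear indices of $q$ outcomes, with (3) read as a statement about their means.

## 5. Conclusion

SPT differs from parallel trends in that it can absorb doubt about the outcome scale, and formula (4) gives the amount. A researcher who wants the assumption to hold for distortions below $\kappa^*$ can keep a partially identified model. With rich controls, one who goes beyond $\kappa^*$ has assumed the distributional restriction (3).

These are population results, and I do not address inference on $\kappa^*$ or $\mathcal M(\kappa)$. Theorem 3.1 covers general outcome distributions, but I have proved the statement at $\kappa^*$ itself only for finitely supported controls.

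## Appendix A: Proofs of Main Results

**Proof of Proposition 3.1.** Since $D$ is integrable, weak-* compactness and (1) show that $\{B(g):1\le\dot g\le\kappa\}$ is compact and convex. So the minimum is attained. For fixed $u$, the minimax theorem gives
$$
\min_{1\le\dot g\le\kappa}\|B(g)'u\|=\max_{\|v\|\le1}\Big\{\int[u'Dv]_+-\kappa\int[u'Dv]_-\Big\}.
$$
This is zero exactly when the supremum in (4) is at most $\kappa$. Hence $\sigma>0$ below $\kappa^*$ and $\sigma=0$ above it. The display also shows that $\sigma$ is continuous in $\kappa$ and in $D\in L^1$. Thus $\sigma(\kappa^*)=0$ when $\kappa^*$ is finite. ∎

**Proof of Theorem 3.1.** (i) Let $M$ be the change in $L_1$. By homogeneity, take $1\le\dot g\le\kappa$. Changing $F_t^1$ moves at most two coordinates of $L_1g$, each by at most $\kappa W_1(\tilde F_t^1,F_t^1)$. Hence
$$
|u'Mg|\le2\kappa r\|u\|\le\underline\omega\, n^{-1/2}\|B(g)'u\|,
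$$
and Lemma B.1 applies. Translating $F_T^1$ by $\pm r$ gives the bound on the length.

For the last claim, the equally weighted mixture of the controls has slack $1/(K-1)$. Both this mixture and $\sigma(\kappa)$ vary continuously with the controls, so the resulting population is an interior point.

(ii) Condition (3) implies Assumption 1. Conversely, Proposition 3.1 provides a flat $g_0$ with $1\le\dot g_0\le\kappa^*$. It is interior to $\mathcal G_\kappa$ in the Lipschitz norm. If $B(g_0)=0$, Assumption 2(iii) gives $m=dn$, and a small perturbation of $g_0$ makes $B(g_0)$ have rank one. Lemma B.3 now applies. Its conclusion is (3), because Lipschitz functions separate measures. ∎

**Proof of Proposition 3.2.** The cone $\mathcal G_\kappa$ consists of the nonnegative multiples of $g=\mathrm{id}+\epsilon h$ with $|\dot h|\le1$. All estimates below are uniform in $h$.

For small $\epsilon$, the basis $S$ remains optimal at $g$. Bringing in a control outside $S$ with a small fixed weight preserves feasibility. Hence $\mu_u^+(g)-\mu_l^+(g)$ stays bounded away from zero.

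Let $N(g)$ be the basis matrix at $g$. The optimal weights are $\omega_S+\epsilon N(g)^{-1}\xi(h)$, and
$$
a_{{\rm post},S}(g)=N(g)'(\lambda_0,\lambda')'+\epsilon\rho(h).
$$
Multiplying these and using $N(g)=N+O(\epsilon)$ gives
$$
\mu_u^+(g)=\int g\,d(F^*-F_{T_0}^1)+\epsilon^2\rho(h)'N^{-1}\xi(h)+O(\epsilon^3). \tag{A.1}
$$
Average the upper inequality in (2) over $h$ and $-h$, and then optimize over $h$. This gives $\sup\mathcal M(\kappa)\le\mu_u^+(\mathrm{id})-c\epsilon^2+O(\epsilon^3)$.

For the reverse inequality, translate $F^*$ to the left by $\delta=(c\epsilon^2+C\epsilon^3)/(1-\epsilon)$, where $C\epsilon^3$ bounds the remainder in (A.1). This lowers $\int g\,dF^*$ by an amount between $(1-\epsilon)\delta$ and $(1+\epsilon)\delta$. The translated distribution therefore satisfies (2) for small $\epsilon$. Its trend on the reported scale is $\mu_u^+(\mathrm{id})-\delta$. ∎

**Proof of Theorem 3.2.** Use the slope coordinates of Example 2. It suffices to find a linear functional $\ell$ with
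$$
\ell(\mathbf 1)\ne0,\qquad|\ell(s)|\lesssim\|B(s)'u\|\quad\text{for all }\|u\|=1,\ s\in[1,\kappa]^q. \tag{A.2}
$$
Indeed, $\ell$ is integration against a signed measure $\nu$ of total mass zero on the support. For small $|\eta|$, adding $\eta\nu$ to $F_T^1$ gives a probability distribution. It satisfies Assumption 1 by Lemma B.1, and its mean differs by $\eta\ell(\mathbf 1)$.

*Step 1: smoothness of the threshold.* View $B$ as an array, with $\langle B,u\otimes s\otimes v\rangle=u'B(s)v$. By Proposition 3.1,
$$
\kappa^*(B)=\min\{\kappa:\ B(s)'u=0\text{ for some }\|u\|=1,\ s\in[1,\kappa]^q\}.
$$
This defines a semialgebraic function of $B$. By $C^2$ cell decomposition (van den Dries, 1998, Chapter 7), almost every array at which it is finite has a neighborhood on which it is finite and $C^2$. Since $n\ge d$, we also have $\kappa^*>1$ almost everywhere. Null sets of arrays correspond to null sets of controls (see Lemma B.4).

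Fix such a $B$, and let $\Gamma$ be the gradient of $\kappa^*$ there. For small arrays $E$,
$$
\kappa^*(B-E)\ge\kappa^*(B)-\langle\Gamma,E\rangle-C\|E\|^2. \tag{A.3}
$$

*Step 2: a growth inequality.* Take $\|u\|=1$ and $s\in[1,\kappa^*]^q$. Put
$$
\hat s=s/\|s\|,\qquad z=u\otimes\hat s,\qquad\beta=B(s)'u .
$$
Let $\Gamma_z$ be the component of $\Gamma$ orthogonal to $z\otimes\mathbb R^n$, and set $E=z\otimes\beta/\|s\|-\theta\Gamma_z$.

Then $(B-E)(s)'u=0$, so $\kappa^*(B-E)\le\kappa^*(B)$. For small $\theta>0$ and small $\|\beta\|$, (A.3) and $\|s\|\ge1$ yield
$$
\theta(1-C\theta)\|\Gamma_z\|^2\le\|\Gamma\|\|\beta\|+C\|\beta\|^2 .
$$
Fixing $\theta$ small gives
$$
\|\Gamma_z\|^2\lesssim\|\beta\|. \tag{A.4}
$$
This also holds when $\|\beta\|$ is not small, because $\|\Gamma_z\|\le\|\Gamma\|$.

Let $(u^*,s^*)$ attain $\kappa^*$. There $\beta=0$, so (A.4) shows that $\Gamma=u^*\otimes\hat s^*\otimes v^*$ for some $v^*\in\mathbb R^n$. Define $\ell(s)=u^{*\prime}B(s)v^*$.

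*Step 3: two directional derivatives.* Left multiplication by an invertible $d\times d$ matrix leaves $\kappa^*$ unchanged. Differentiating along $(I+\theta G)B$ gives $u^{*\prime}GB(\hat s^*)v^*=0$ for every $G$. Hence
$$
B(\hat s^*)v^*=0. \tag{A.5}
$$

Next let $B_\theta(s)=B(s)-\theta s_1B(\mathbf 1)$, where $s_1$ is the first coordinate of $s$. For small $\theta>0$, put $\gamma=\theta s_1^*/(1-\theta)\ge\theta$. Then $B_\theta(s^*+\gamma\mathbf 1)=B(s^*)$, so
$$
\kappa^*(B_\theta)\le\frac{\kappa^*+\gamma}{1+\gamma}\le\frac{\kappa^*+\theta}{1+\theta}.
$$
Differentiating at zero gives $-\hat s_1^*\,\ell(\mathbf 1)\le1-\kappa^*<0$. Thus $\ell(\mathbf 1)>0$, and in particular $v^*\ne0$.

*Step 4: proof of (i).* Choose the sign of $u$ so that $u'u^*\ge0$. Since $\hat s'\hat s^*\ge0$ as well,
$$
\|\Gamma_z\|^2=\|v^*\|^2\big\{1-(u'u^*)^2(\hat s'\hat s^*)^2\big\}\ge\tfrac12\|v^*\|^2\max\big\{\|u-u^*\|^2,\|\hat s-\hat s^*\|^2\big\}. \tag{A.6}
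$$
By (A.5),
$$
\ell(\hat s)=u'B(\hat s)v^*-(u-u^*)'B(\hat s-\hat s^*)v^* .
$$
The first term is $\beta'v^*/\|s\|$. The second is $O(\|\beta\|)$ by (A.4) and (A.6). This proves (A.2) at $\kappa=\kappa^*$.

*Step 5: proof of (ii).* Now $n=d+q-2$. By Lemma B.4, the map $(u,\hat s)\mapsto B(\hat s)'u$ on the product of the unit spheres is a local diffeomorphism at each zero. It therefore has finitely many zeros.

By (A.4) and (A.6), the only zeros with $\hat s\in\mathcal G_{\kappa^*}$ are $(\pm u^*,\hat s^*)$. The same is then true of $\mathcal G_\kappa$ for $\kappa$ slightly larger. The local diffeomorphism property and compactness give $\|\hat s-\hat s^*\|\lesssim\|B(\hat s)'u\|$ on that cone.

As $\kappa^*>1$, the vector $s^*$ is not proportional to $\mathbf 1$. Any $\ell$ with $\ell(s^*)=0\neq\ell(\mathbf 1)$ now satisfies (A.2). ∎

**Proof of Proposition 4.1.** (i) Apply Proposition 3.1. The rank of $B(\mathrm{id})$ is at most $n$, and in a factor model it is at most the number of further factors.

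(ii) A nontrivial combination of the entries of $D$ has the form $\sum\gamma_{kt}F_t^k$, with $\gamma\ne0$ and $\sum\gamma_{kt}=0$. Among the cells with $\gamma_{kt}\ne0$, take the one with the largest variance. As $y\to-\infty$, the combination has the sign of that cell's coefficient. The combination also equals $-\sum\gamma_{kt}(1-F_t^k)$, so it has the opposite sign as $y\to+\infty$.

Every nontrivial combination thus has a negative part with positive integral. By compactness, this integral is bounded away from zero over unit coefficient vectors. This property implies $m=dn$ and $\kappa^*<\infty$, and it is $W_1$-open.

For density, approximate each $F_t^k$ by a compactly supported distribution. Then mix in a small amount of a normal distribution with a cell-specific variance. The same tail argument applies.

(iii) The first claim follows from Lemma B.4. For the second, it suffices to find two nonempty open sets of arrays. This is because $\kappa^*$ is invariant to rescaling $B$, and every sufficiently small array arises from some controls.

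Since $n\ge d$, the array $B(s)=(\mathbf 1's)[I_d\ \ 0]$ has rank $d$ at every nonzero $s\ge0$. By compactness, nearby arrays do too, and they have $\kappa^*=\infty$.

For the other set, choose coordinates $x$ on $\mathbb R^q$ in which $\mathbf 1$ is the first basis vector. Let the components of $B(s)'u$ be $n$ of the $d+q-2$ forms $u_1x_j$ and $u_ix_1$ with $i,j\ge2$. They vanish at $(e_1,\mathbf 1)$ with independent differentials. By the implicit function theorem, all nearby arrays have a zero with $s$ near $\mathbf 1$, so $\kappa^*<\infty$. Almost all of them have $\kappa^*>1$. ∎

**Proof of Theorem 4.1.** Suppose $B(g)$ has rank $d$ at every nonconstant $g\in\mathcal G$. By compactness, $\|u\|\|g\|\lesssim\|B(g)'u\|$ on $\mathcal G$, uniformly over nearby controls. Lemma B.1 then shows that any mixture with positive weights gives an interior point of the set of populations satisfying Assumption 1.

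Suppose instead that $B(g)'u=0$ for some $u\neq0$ and some nonconstant $g\in\mathcal G$. Then Assumption 1 imposes the nontrivial equation $u'L_1g=u'L_2g$ on the treated unit, so no interior point has these controls.

Invariance is therefore robustly possible exactly when some array has rank $d$ at every nonconstant $g\in\mathcal G$. In the ordered case this requires $n\ge d$, and then $(\mathbf 1's)[I_d\ \ 0]$ is such an array. In the unordered case it says that $(u,g)\mapsto B(g)'u$ is nonsingular. This proves (i) and (ii). Part (iv) follows from the first paragraph and Lemma B.4.

In (iii), every array has a nonconstant flat scale. For almost all controls, $B$ is either injective or onto $\mathbb R^{d\times n}$, so there is a flat $g_0$ with $B(g_0)\ne0$. Apply Lemmas B.4 and B.3. ∎

## Appendix B: Auxiliary Results

**Lemma B.1.** *Let Assumption 1 hold on $\mathcal G$ with slack $\underline\omega$. Let $M$ be linear, with $|u'Mg|\le\underline\omega\,n^{-1/2}\|B(g)'u\|$ for all $u\in\mathbb R^d$ and $g\in\mathcal G$. Then Assumption 1 holds with $L_1+M$ in place of $L_1$.*

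*Proof.* Comparing support functions shows that $Mg=B(g)p$ for some $p$ with $\|p\|\le\underline\omega\,n^{-1/2}$. Hence $\sum_j|p_j|\le\underline\omega$. Add $p$ to the weights of units $3,\dots,K$, and subtract $\mathbf 1'p$ from the weight of unit 2. ∎

**Lemma B.2.** *Let $d,m\ge2$ and $1\le n\le d+m-3$. Let $\phi_1,\dots,\phi_n$ be real bilinear forms on $\mathbb R^d\times\mathbb R^m$ whose differentials are independent at every common complex zero $(u,w)$ with $u,w\ne0$. Let $(u_0,w_0)$ be a real common zero with $u_0,w_0\ne0$, and let $U$ be the set of real common zeros in some neighborhood of it. Then:*

(a) *every real bilinear form that vanishes on $U$ is a real combination of the $\phi_j$;*

(b) *no nonzero real linear form in $u$ alone, or in $w$ alone, vanishes on $U$;*

(c) *no nontrivial real combination of the $\phi_j$ has rank at most one.*

*Proof.* The common zeros form a nonempty smooth complete intersection $Z$ in the complex variety $\mathbb P^{d-1}\times\mathbb P^{m-1}$. Its ideal sheaf $\mathcal I$ has the Koszul resolution with terms $\mathcal O(-i,-i)^{\oplus\binom ni}$, $1\le i\le n$.

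For $i\ge1$, the sheaf $\mathcal O(-i,-i)$ has no cohomology in degrees below $d+m-2$. This follows from Hartshorne (1977, Theorem III.5.1) and the Künneth formula. Since $n<d+m-2$, we have $H^i(\mathcal O(-i,-i))=0$ for $1\le i\le n$. Splitting the resolution into short exact sequences gives two conclusions.

- $H^1(\mathcal I)=0$. Hence $H^0(\mathcal O_Z)=\mathbb C$, and $Z$ is connected.
- After twisting by $\mathcal O(1,1)$, the map $H^0(\mathcal O)^{\oplus n}\to H^0(\mathcal I(1,1))$ is onto. Hence every bilinear form vanishing on $Z$ is a combination of the $\phi_j$.

The implicit function theorem parametrizes $Z$ near $(u_0,w_0)$ by a holomorphic map that sends real parameters to real points. A form vanishing on $U$ therefore vanishes on an open subset of $Z$. By connectedness it vanishes on all of $Z$. Taking real parts of the coefficients gives (a).

For (b), suppose $c'u$ vanishes on $U$ with $c\ne0$. Choose $e\ne0$ with $e'w_0=0$. By (a), $(c'u)(e'w)$ is a nontrivial combination of the $\phi_j$. Its differential vanishes at $(u_0,w_0)$, a contradiction. Forms in $w$ are handled symmetrically.

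For (c), a nontrivial combination is nonzero because the differentials are independent. If it were a product of two linear forms, one factor would vanish on the connected manifold $Z$, contradicting (b). ∎

**Lemma B.3.** *Let $V$ be a normed space of scales with $B(V)=\mathcal X$, and let Assumption 2(i)–(ii) hold. Suppose Assumption 1 holds on a neighborhood of a flat $g_0\in V$ with $B(g_0)\ne0$. Then $L_1=\sum_k\omega_kL_k$ on $V$ for some convex $\omega$. No other affine weights match the pre-treatment coordinates on $V$.*

*Proof.* Choose a subspace $W\ni g_0$ that $B$ maps bijectively onto $\mathcal X$. Let $\phi(u,w)=B(w)'u$, and choose $u_0\ne0$ with $\phi(u_0,g_0)=0$. Assumption 2(ii) is exactly the independence condition of Lemma B.2 for the components of $\phi$.

Put $H=L_1-L_2$ and $P=\{p\in\mathbb R^n:p\ge0,\ \mathbf 1'p\le1\}$. For $g$ near $g_0$, Assumption 1 reads
$$
Hg=B(g)p(g),\qquad p(g)\in P. \tag{B.1}
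$$

*Step 1.* By (B.1), $u'Hw=0$ at all real zeros of $\phi$ near $(u_0,g_0)$. Lemma B.2(a) gives $p\in\mathbb R^n$ with $Hw=B(w)p$ for all $w\in W$.

*Step 2.* Let $h\in\ker B$. At the same zeros, apply (B.1) to $w+\eta h$ for small $\eta$. This gives $u'Hh=0$, so $Hh=0$ by Lemma B.2(b). Since $V=W\oplus\ker B$, we have $Hg=B(g)p$ on $V$.

*Step 3.* The map $\phi$ is a submersion at $(u_0,g_0)$. For any $f\in\mathbb R^n$ there are thus $\eta>0$ and a nearby $(u,w)$ with $\phi(u,w)=\eta f$. By (B.1),
$$
f'p=f'p(w)\le\max_{\tilde p\in P}f'\tilde p .
$$
Since $f$ is arbitrary, $p\in P$. Take $\omega=(1-\mathbf 1'p,\ p')'$.

*Step 4.* Suppose $\tilde p$ also matches the pre-treatment coordinates. Then the form $u'B(w)(p-\tilde p)$ depends on $u$ only through its last coordinate, so it has rank at most one. Lemma B.2(c) gives $\tilde p=p$. ∎

**Lemma B.4.** *For almost all controls on $J$ points, the $n$ components of $B(s)'u$ have independent differentials at every complex zero with $u,s\ne0$. Consequently, for almost all controls, there is no such zero if $K\ge T+J-1$, and Assumption 2 holds if $J\ge3$ and $K\le T+J-3$.*

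*Proof.* The array $B$ is a surjective affine function on the affine hull of the controls' probability vectors. It therefore suffices to consider almost all arrays.

Independence fails exactly when all partial derivatives of $u'B(s)v$ vanish at some triple of nonzero vectors $(u,s,v)$. For a fixed triple this imposes $d+q+n-2$ independent linear conditions on $B$, as one sees by taking each vector to be a first basis vector. Up to scaling, the triples form a projective variety of dimension $d+q+n-3$. The exceptional arrays thus lie in a proper algebraic subset, whose real points are a null set.

At a zero, every differential annihilates $(u,0)$ and $(0,s)$. Independence then requires $n\le d+q-2$, which fails when $K\ge T+J-1$.

Finally, if $q\ge dn$, almost every $B$ is onto, so $m=dn$ and Assumption 2 holds. If $q<dn$, almost every $B$ is injective. Then $m=q$ and Assumption 2(iii) holds. Part (i) is the stated restriction on $K$ and $J$, and part (ii) is the independence just proved. ∎
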